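# On the Undecidability of Checking Soundness of Natural Reductions with Three-Action Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural reductions restrict the interleavings of a parameterized concurrent program by atomic blocks and global rendezvous points. Enea, Farzan and Klumpp showed that, for programs without synchronization, their soundness wrt. a semi-commutativity relation on actions is decidable in polynomial time. We show that this result cannot be extended to commutativity facts that mention three actions instead of two. If the input may also state that an action commutes with a sequence of two consecutive actions, soundness is $\Pi^0_1$-complete. This holds without synchronization, and already for one two-action atomic block or one rendezvous point. Moreover, no computable function bounds the number of threads needed to expose an unsound atomic block. Our constructions use a non-symmetric relation on actions and two-action sequences that overlap. If the sequences are the blocks of a sound atomic fusion, and the reduction is specified on top of that fusion, polynomial time still suffices.

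## 1 Introduction

A proof of a concurrent program need not consider every interleaving. It suffices to consider a *reduction*, a subset into which all other interleavings can be reordered without losing behaviours. Since Lipton's work [13], such reorderings have been justified by commutativity. A verifier first establishes local facts about the order in which pieces of code may run, and then argues combinatorially that these facts justify the reduction.

Enea, Farzan and Klumpp [7] gave a complete solution to the second step for *natural reductions*. These are specified by adding atomic blocks and global rendezvous points (*sync-points*) to a thread template, which any number of threads may execute. If the threads do not synchronize, their algorithm decides in polynomial time whether the given facts justify the reduction.

This completeness is relative to facts about two single actions. However, an action often commutes with a sequence of actions without commuting with each member. For example, a read of `x` commutes with `x++; x--`. Deductive verifiers exploit this by checking commutativity again after forming atomic blocks [6, 12], and Farzan and Mathur [8] exploit it in the analysis of program runs, where such sequences are called *grains*. The algorithm of [7] lets a block commute with an action only if all actions of the block do.

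In this paper, we ask whether completeness survives the smallest step towards grains. The input may contain two kinds of facts:

- *Two-action facts:* an action $a$ may move to the right of an action $b$ of another thread. These are the facts of [7].
- *Three-action facts:* an action $a$ commutes, in both directions, with the uninterrupted execution of two consecutive actions $bc$ by another thread.

We show that soundness becomes undecidable, with no synchronization between threads, for two separate reasons.

First, the number of threads is unbounded. With two-action facts, an unsound atomic block has a counterexample with linearly many threads. With three-action facts, we can force one thread to precede another exactly when two words spelled by their control flow are equal. Cycles of such dependencies simulate Turing machines, so the number of threads in a smallest counterexample has no computable bound. Even for loop-free templates, the problem is PSPACE-hard (Theorem 4.4).

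Second, the length of a thread is unbounded. We construct programs in which two threads can be reordered exactly when they fail to spell a halting computation. This gives $\Pi^0_1$-completeness for a single sync-point and for a single atomic block of two actions, even if only two threads run (Theorem 4.9).

It follows that no effective proof system derives exactly the natural reductions justified by facts of these two kinds (Corollary 5.2). Both constructions use non-symmetric two-action facts, as permitted in [7], and overlapping grains. If the grains can first be soundly fused into disjoint blocks, then reductions of the fused program can still be checked completely in polynomial time (Corollary 6.2).

Wherever the main text only sketches a proof, the appendix gives it in full.

## 2 Parameterized Programs and Reductions

We use the model of [7], restricted throughout to programs without synchronization.

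### 2.1 Parameterized Programs

**Definition 2.1.** A *parameterized program* $P$ is given by a *thread template* $G$. This is a finite directed multigraph of *locations*, with distinct initial and exit locations $\ell_{\mathsf{init}}$ and $\ell_{\mathsf{exit}}$. Its edges are the *actions*, and $\Sigma$ denotes the set of actions. A *trace* of $G$ is the sequence of actions on a path from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$.

Locations on no such path are discarded. We write $\mathsf{src}(a)$ and $\mathsf{tgt}(a)$ for the endpoints of $a$. The *indexed action* $\langle a:i\rangle$ is the execution of $a$ by thread $i\in\mathbb N$, and $\langle u:i\rangle$ is the execution of a word $u$ by that thread.

An *interleaving* is a finite word of indexed actions whose projection to each thread is empty or a trace. The set of interleavings is $\mathcal L(P)$. An interleaving is *serial* if the actions of each thread are contiguous.

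### 2.2 Natural Reductions

An *atomic fusion* presents $G$ as the result of substituting templates, called *bodies*, for some edges of a template $G'$. These edges are the *atomic blocks*. The corresponding reduction is obtained from the interleavings of $G'$ by replacing each occurrence of a block with any trace of its body, executed without interruption.

*Sync-points* are placed at a set $S$ of locations other than $\ell_{\mathsf{exit}}$. In a trace $a_1\dots a_n$, the *phase* of the $k$-th action is the number of $j\le k$ with $\mathsf{src}(a_j)\in S$. The corresponding reduction consists of the interleavings along which phases never decrease. This is the syntactic sync-point insertion of [7, Section 3.2].

A *natural reduction* is given by an atomic fusion followed by the placement of sync-points in the fused template.

A *semi-commutativity relation* is any relation $I\subseteq\Sigma^2$. It permits the following *swaps* inside a word:

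$$\langle a:i\rangle\langle b:j\rangle\ \longrightarrow\ \langle b:j\rangle\langle a:i\rangle\qquad\text{for }(a,b)\in I,\ i\ne j.$$

We write $\tau\sqsubseteq_I\tau'$ if finitely many swaps lead from $\tau$ to $\tau'$.

**Definition 2.2.** A set $R\subseteq\mathcal L(P)$ is *sound wrt. $I$* if for every $\tau\in\mathcal L(P)$ there is $\tau'\in R$ with $\tau\sqsubseteq_I\tau'$. An interleaving with no such $\tau'$ is a *counterexample*.

**Theorem 2.3 ([7, Theorem 4.13]).** *Given a program without synchronization, a natural reduction and a relation $I$, soundness wrt. $I$ is decidable in polynomial time.*

## 3 Three-Action Commutativity

**Definition 3.1.** A *grain* is a word $bc$ of two actions with $\mathsf{tgt}(b)=\mathsf{src}(c)$. A *three-action fact* $(a;bc)$ consists of an action and a grain. It permits the steps

$$\langle a:i\rangle\langle bc:j\rangle\ \longleftrightarrow\ \langle bc:j\rangle\langle a:i\rangle\qquad\text{for }i\ne j.$$

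Given $I$ and a set $E$ of three-action facts, we write $\tau\sqsubseteq\tau'$, and say that $\tau'$ *covers* $\tau$, if swaps and steps permitted by $E$ lead from $\tau$ to $\tau'$. *Soundness wrt. $(I,E)$* is defined as in Definition 2.2, with $\sqsubseteq$ in place of $\sqsubseteq_I$.

Every step involves exactly two threads and preserves the projection to each thread. We can therefore follow an occurrence of an action through a sequence of steps. We omit thread indices when they are clear.

**Example 3.2.** Let `x` be a shared integer variable and let all other variables be local. Consider a template with two branches:

- $a\,a'$, where $a$ is `r := x mod 2` and $a'$ is `r' := x mod 2`;
- $b\,c$, where $b$ is `d := 2*d` and $c$ is `x := x + d`.

All pairs of actions commute, except that $c$ commutes with neither read. The atomic block $aa'$ is unsound wrt. this relation, because a $c$ between the reads cannot leave.

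However, $bc$ preserves the parity of `x`, so the facts $(a;bc)$ and $(a';bc)$ hold. With them the block is sound. We move every $b$ next to its $c$, move the resulting grains behind all reads, and sort the reads by thread.

**Observation 3.3.** *Soundness of natural reductions wrt. $(I,E)$ is in $\Pi^0_1$.*

*Proof.* Steps only permute an interleaving, so the set of words covering it is finite and computable. Membership in a natural reduction is decidable. Hence counterexamples can be enumerated. ∎

## 4 Undecidability of the Soundness Problem

Section 4.1 treats atomic blocks and uses many threads. Section 4.2 treats sync-points and needs only two. Section 4.3 states the resulting bound for natural reductions.

Both constructions start from a deterministic one-tape Turing machine $M$ with a fixed input and a halting state distinct from its initial state. A *configuration of width $r$* is a word of $r$ tape symbols, one of which is annotated with the state. We write $c\to_M c'$ if $c'$ is the successor of $c$ and has the same width.

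A finite automaton of polynomial size can check $c\to_M c'$ by reading both words in parallel. The initial configurations, padded with blanks, form a regular set, as do the halting configurations. If $M$ halts, its computation can be written with configurations of any sufficiently large width.

### 4.1 Soundness of Atomic Blocks

For $E=\emptyset$, unsoundness of an atomic fusion is witnessed by a chain of dependencies between actions [7, Proposition 4.3]. The counterexample built there has one thread for the block and one for each link. By taking a shortest chain, $|\Sigma|+1$ threads suffice. We show that three-action facts allow dependencies between entire traces.

Let $\mathcal A$ be a finite automaton over $\Gamma\times\Gamma$ that accepts a non-empty set of non-empty words. For $x,y\in\Gamma^n$, write $x\leadsto y$ if $\mathcal A$ accepts $(x_1,y_1)\dots(x_n,y_n)$.

**The template.** A thread chooses a *colour* $\kappa\in\mathbb Z_3$ and an accepting run of $\mathcal A$ on some pair $(x,y)$. We call $x$ its *input* and $y$ its *output*. It executes a trace $s_0\dots s_{n+2}$ in which $s_k$ carries the colour $\kappa$, the *parity* $k\bmod 2$, and two labels:

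| | $s_0$ | $s_1$ | $s_2$ | $\dots$ | $s_n$ | $s_{n+1}$ | $s_{n+2}$ |
|---|---|---|---|---|---|---|---|
| $\mathsf{out}$ | $\vdash$ | $y_1$ | $y_2$ | $\dots$ | $y_n$ | $\dashv$ | undefined |
| $\mathsf{in}$ | undefined | $\vdash$ | $x_1$ | $\dots$ | $x_{n-1}$ | $x_n$ | $\dashv$ |

Here $\vdash$ and $\dashv$ are fresh end markers. The location after $s_k$, for $k\le n$, stores the colour, the parity, the state of $\mathcal A$ and the next $\mathsf{in}$-label. The location after $s_{n+1}$ stores the colour and the parity. Thus all attributes of $s_k$ are determined by its edge. The template has polynomial size, and it is loop-free if $\mathcal A$ is acyclic.

An action is *first* if it leaves $\ell_{\mathsf{init}}$, and *last* if it enters $\ell_{\mathsf{exit}}$. We make the whole template one atomic block, so the reduction consists of the serial interleavings.

**The facts.** Write $a\prec b$ if the colour of $b$ is the colour of $a$ plus one. As there are three colours, $a\prec b$ excludes $b\prec a$.

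The relation $I$ contains all pairs $(a,b)$ except those where $a\prec b$, the parities differ, and $\mathsf{out}(a)$ and $\mathsf{in}(b)$ are defined and equal.

For all $a\prec b$ of the same parity, the set $E$ contains:

- **(E1)** $(a;bb')$ for each grain $bb'$, if $a$ is not first;
- **(E2)** $(b;a'a)$ for each grain $a'a$, if $b$ is not last.

For two threads $s$ and $t$, write $s\Rightarrow t$ if the colour of $t$ is the colour of $s$ plus one and the output of $s$ equals the input of $t$. We denote their actions by $s_0,s_1,\dots$ and $t_0,t_1,\dots$.

If $s\Rightarrow t$, then no pair $(s_k,t_{k+1})$ belongs to $I$. Three-action facts can reverse such a pair, but only while a neighbouring pair remains in its original order. For example, (E2) gives

$$\mathbf{s_0}\,s_1\,\mathbf{t_1}\,s_2\,t_2\,t_3\ \longrightarrow\ t_1\,s_0\,\mathbf{s_1}\,s_2\,\mathbf{t_2}\,t_3\ \longrightarrow\ t_1\,s_0\,t_2\,s_1\,\mathbf{s_2}\,\mathbf{t_3}.$$

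The dependency, shown in bold, travels along the two threads. It disappears only where their labels disagree.

**Lemma 4.1.** *Let $s\Rightarrow t$. Every step preserves the property that $s_k$ precedes $t_{k+1}$ for some $k$.*

*Proof (sketch).* No swap destroys such a pair. If (E1) reverses it, then $s_{k-1}$ still precedes $t_k$. If (E2) reverses it, then $s_{k+1}$ still precedes $t_{k+2}$. ∎

The converse needs more work. Labels may also agree at unrelated positions, and any number of other threads may interrupt the grains that we want to use.

**Lemma 4.2.** *If $\Rightarrow$ is acyclic on the threads of an interleaving, then that interleaving is covered by a serial one.*

*Proof (sketch).* All first actions can be moved to the front. An induction on prefixes shows that the remaining actions can then be interleaved in any way we choose. We take a thread without $\Rightarrow$-successors and move it past the other threads one at a time, each time driving the dependency to a position where the labels disagree. ∎

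**Proposition 4.3.** *The atomic block has a counterexample with at most $N$ threads if and only if $\leadsto$ has a closed walk whose length is a positive multiple of $3$ and at most $N$.*

*Proof.* By Lemma 4.2, the threads of a counterexample contain a simple $\Rightarrow$-cycle. Its length is a multiple of $3$ because of the colours, and the inputs of its threads form a closed walk.

Conversely, let $x^0\leadsto\dots\leadsto x^p=x^0$, where $p$ is a positive multiple of $3$. For $0\le j<p$, take a thread with colour $j\bmod 3$, input $x^j$ and output $x^{j+1}$. These threads form a $\Rightarrow$-cycle. Consider an interleaving that starts with all their first actions. Then $s_0$ precedes $t_1$ for every edge $s\Rightarrow t$ of the cycle. By Lemma 4.1, a covering serial interleaving would run $s$ before $t$ for every such edge, which is impossible. ∎

**Theorem 4.4.** *For programs without synchronization and a single atomic block, soundness wrt. $(I,E)$ has the following properties.*

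1. *It is undecidable, and no computable function of the instance size bounds the least number of threads in a counterexample.*
2. *It is PSPACE-hard for loop-free templates.*

*Proof (sketch).* Let $\leadsto$ perform one step of $M$ while incrementing a counter, or restart $M$ from a halting configuration. A closed walk exists exactly if $M$ halts, and it is at least as long as the computation. Fixing the width makes $\mathcal A$ acyclic. ∎

**Example 4.5.** Let $\leadsto$ be incrementation modulo $2^r$ on words of $r$ bits. The template is loop-free and has $O(r)$ actions. By Proposition 4.3, the least number of threads in a counterexample is exactly $3\cdot 2^r$.

### 4.2 Soundness of Synchronous Reductions

A sync-point prescribes which actions come first, so the cycles of Section 4.1 are of no use here. Instead, we encode an entire computation in two threads.

A *pattern* is a word $u$ of pairs of symbols whose two tracks have the form

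$$\mathsf{in}(u)=c_1\#\cdots c_h\#,\qquad \mathsf{out}(u)=c'_1\#\cdots c'_h\#,$$

where $h\ge1$, $c_j\to_M c'_j$ for all $j$, $c_1$ is initial and $c'_h$ is halting.

A *text* is a word $x$ of even length, over the configuration symbols and $\#$, whose first $\#$ exists and is at a position $D\equiv2\pmod 4$. Positions are counted from $1$. Patterns and texts form regular sets.

A pattern $u$ of length $n$ *matches* $x$ if $D+n\le|x|$ and

$$\mathsf{in}(u)=x_1\dots x_n,\qquad \mathsf{out}(u)=x_{D+1}\dots x_{D+n}.$$

**Observation 4.6.** *Some pattern matches some text if and only if $M$ halts.*

*Proof.* In a match, $D=|c_1|+1$. So $c_2\#\cdots c_h\#$ and $c'_1\#\cdots c'_h\#$ are both prefixes of $x_{D+1}x_{D+2}\cdots$. Hence $c'_j=c_{j+1}$ for $j<h$, and $M$ halts.

Conversely, write a halting computation $c_1,\dots,c_{h+1}$ with a width congruent to $1$ modulo $4$. Take $c'_j=c_{j+1}$ and $x=c_1\#\cdots c_{h+1}\#$. ∎

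We assume that some pattern exists. This condition is decidable, and if it fails then $M$ does not halt.

**The template.** There are two branches, which share only $\ell_{\mathsf{init}}$ and $\ell_{\mathsf{exit}}$.

A *pattern thread* executes $e\,a_0\,a_1\dots a_n$ for a pattern $u$ of length $n$. The edges $e$ and $a_0$ are common to all patterns. For $i\ge1$, the edge $a_i$ records $i\bmod 4$ and the $i$-th letter $(\mathsf{in}(a_i),\mathsf{out}(a_i))$ of $u$. The *parity* of $a_i$ is that of $i$.

A *text thread* executes $f\,b_1\dots b_m$ for a text $x$, where $m=|x|+1$ is odd. The edge $f$ is common to all texts and leads to a location $\ell_0$ with no other incoming edge. We write $\ell_g=\mathsf{tgt}(b_g)$, so $\ell_m=\ell_{\mathsf{exit}}$. For $0<g<m$, the location $\ell_g$ records $x_g$, the residue $g\bmod 4$, and whether $g<D$, $g=D$ or $g>D$. The *parity* of $\ell_g$ is that of $g$; in particular, $\ell_{\mathsf{exit}}$ is always odd. The locations $\ell_0$ and $\ell_D$ are *marked*.

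Both branches are obtained from finite automata by adding this finite information. We consider two reductions:

- $R_\bullet$ is given by a single sync-point at $\ell_0$. It requires all pattern actions and all occurrences of $f$ to precede all actions $b_g$.
- $R_{\mathsf{at}}$ is given by the single atomic block $e\,a_0$.

**The facts.** Think of $a_i$ as standing at a location of a text thread, between two actions of that thread. We say that $a_0$ is *barred* from all even locations of the text branch. For $i\ge1$, the action $a_i$ is *barred* from $\ell_g$ if $0<g<m$ and

$$\big(g\equiv i \!\!\pmod 4\text{ and }x_g=\mathsf{in}(a_i)\big)\quad\text{or}\quad\big(g\equiv i+2 \!\!\pmod 4\text{ and }x_g=\mathsf{out}(a_i)\big).$$

This depends only on the information recorded in the action and the location. An action can only be barred from locations of its own parity. No action is barred from $\ell_{\mathsf{exit}}$, and only $a_0$ is barred from $\ell_0$.

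Let $a,a'$ range over pattern actions other than $e$, and $b,b'$ over text actions other than $f$. The relation $I$ contains all pairs except:

- $(e,b)$;
- $(a,b)$, if $a$ is barred from $\mathsf{tgt}(b)$;
- $(b,a)$, if $a$ is barred from $\mathsf{src}(b)$.

Thus a swap can take an action out of a location from which it is barred, but never into one. The set $E$ consists of:

- the *jumps* $(a;bb')$, where $a=a_0$ or $a$ is barred from $\mathsf{tgt}(b)$;
- the *shifts* $(b;aa')$, where $a'$ and $\mathsf{tgt}(b)$ have the same parity and, if $a=a_0$, the location $\mathsf{src}(b)$ is marked.

To overtake a text thread, $a_0$ must get from an odd location to the even location $\ell_0$. Jumps preserve parity, so it needs a shift, which requires $a_1$ to stand at $\ell_{d+1}$ for some $d\in\{0,D\}$. If $a_1$ is barred from there, it needs a shift in turn, with $a_2$ at $\ell_{d+2}$, and so on. This sequence of requirements ends successfully only at a mismatch.

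**Lemma 4.7.** *If some pattern matches some text, then there is an interleaving of two threads that is a counterexample for both $R_\bullet$ and $R_{\mathsf{at}}$.*

*Proof (sketch).* Run the whole text thread between $e$ and $a_0$. No step ever places an action $a_i$ at $\ell_i$ or $\ell_{D+i}$, or places $a_0$ at an even location. Hence $b_1$ remains between $e$ and $a_0$. ∎

**Lemma 4.8.** *If no pattern matches any text, then every interleaving, with any number of threads, is covered by one in $R_\bullet\cap R_{\mathsf{at}}$.*

*Proof (sketch).* We move all occurrences of $e$ and $f$ to the front, and all other pattern actions to the end. This goes against the desired order, but it disentangles the threads. Each pattern thread can then overtake each text thread in isolation, by a sequence of shifts that starts at a mismatch. ∎

### 4.3 Soundness of Natural Reductions

**Theorem 4.9.** *For programs without synchronization, soundness of natural reductions wrt. a semi-commutativity relation $I$ and a set $E$ of three-action facts is $\Pi^0_1$-complete. This holds already for*

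1. *a single sync-point and no atomic block;*
2. *a single atomic block of two consecutive actions and no sync-point.*

*Both statements remain true if only interleavings of at most two threads are considered.*

*Proof.* Membership is Observation 3.3, whose proof also applies to two threads. The instance of Section 4.2 is computable from $M$. If $M$ halts, both reductions have a two-thread counterexample by Observation 4.6 and Lemma 4.7. Otherwise both are sound by Lemma 4.8. ∎

Together with Theorem 2.3, this determines the threshold in the size of commutativity facts. Soundness is polynomial for facts with two actions, and undecidable for facts with at most three.

## 5 On the Incompleteness of Proof Systems

One might hope to avoid Theorem 4.9 by using the facts in some way other than reordering interleavings. The usual free-model argument shows that this gains nothing.

An *interpretation* assigns to each indexed action a binary relation on a set of states. We extend it to words by composition and to sets of words by union, and write $[\![\cdot]\!]$ for the result. It *satisfies* $(I,E)$ if $[\![v]\!]\subseteq[\![w]\!]$ for every step $v\to w$ that $(I,E)$ permits. A reduction $R$ is *entailed* by $(I,E)$ if $[\![R]\!]=[\![\mathcal L(P)]\!]$ in all such interpretations.

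**Proposition 5.1.** *A reduction is entailed by $(I,E)$ if and only if it is sound wrt. $(I,E)$.*

*Proof.* If $\tau\sqsubseteq\tau'$, then $[\![\tau]\!]\subseteq[\![\tau']\!]$ in every satisfying interpretation. So sound reductions are entailed.

Conversely, take words of indexed actions as states, and interpret an indexed action $\alpha$ by $\{(\sigma,\sigma')\mid\sigma'\sqsubseteq\sigma\alpha\}$. Since $\sqsubseteq$ is a preorder compatible with concatenation, induction gives

$$[\![\tau]\!]=\{(\sigma,\sigma')\mid\sigma'\sqsubseteq\sigma\tau\}$$

for all non-empty $\tau$. Hence this interpretation satisfies $(I,E)$. If $\tau$ is a counterexample, then $(\varepsilon,\tau)$ belongs to $[\![\mathcal L(P)]\!]$ but not to $[\![R]\!]$. ∎

**Corollary 5.2.** *Consider a proof system with a recursively enumerable set of theorems that certifies only natural reductions entailed by the given $(I,E)$. In each of the two cases of Theorem 4.9, it fails to certify infinitely many entailed instances.*

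*Proof.* Otherwise, by Proposition 5.1, a $\Pi^0_1$-complete set would be recursively enumerable. ∎

The incompleteness of mover reasoning was overcome in [7] by a better algorithm. Once three-action facts are admitted, no such repair exists.

## 6 Reduction Soundness with Disjoint Grains

In Example 3.2, we first made the grains atomic and then treated them as single actions. We show that this layered approach loses nothing when it applies.

Let $\mathcal F$ be an atomic fusion of $P$ whose bodies are paths of two edges. Assume that $\mathcal F$ is sound wrt. $I$ alone, and that every grain mentioned in $E$ is a body of $\mathcal F$.

Let $P'$ be the fused program. Let $\mu$ replace each block by its two actions and leave all other actions unchanged. On the actions of $P'$, define

$$J=\{(p,q)\mid\langle\mu(p):1\rangle\langle\mu(q):2\rangle\sqsubseteq\langle\mu(q):2\rangle\langle\mu(p):1\rangle\}.$$

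Deciding whether a pair belongs to $J$ requires a search through at most six words.

**Proposition 6.1.** *Under these assumptions, a set $R\subseteq\mathcal L(P')$ is sound wrt. $J$ if and only if $\mu(R)\subseteq\mathcal L(P)$ is sound wrt. $(I,E)$.*

*Proof (sketch).* A sequence of steps between expanded interleavings may break blocks apart temporarily. However, its projection to any two actions of $P'$ is again a sequence of steps. Every pair that it reverses therefore belongs to $J$. ∎

Applying Theorem 2.3 to $P'$ and $J$, we obtain:

**Corollary 6.2.** *Under the same assumptions, given a natural reduction $R$ of $P'$, soundness of $\mu(R)$ wrt. $(I,E)$ is decidable in polynomial time.*

## 7 Related Work

The closest work is that of Enea, Farzan and Klumpp [7], from which we take the program model and natural reductions. Their lower bounds come from synchronization between threads. Ours keep their synchronization-free model and enlarge only the commutativity facts. Mover-based proof systems [6, 11, 12, 13] give sufficient conditions for soundness, and Section 6 follows the layered style of [6, 12]. Conflict serializability, which rests on two-action facts, is decidable for unboundedly many finite-state threads [4].

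The idea of commuting grains, and the term, come from Farzan and Mathur [8]; see also [2, 9]. These works analyse a given run, whereas we quantify over all runs of a program. The space lower bound for reads-from equivalence in [8] also uses a chain of dependencies between two threads that persists exactly when two encoded words are equal. Section 4.1 achieves a similar effect with three-action facts, and must in addition control all interleavings of arbitrarily many threads. Generalizations of trace equivalence [3] and grammars with permutation rules [14] have been studied in language theory.

Inclusion of regular languages modulo an independence relation is undecidable [1], a fact encountered in the verification of preemption-safety [5]. There, both languages are given by arbitrary automata. This does not yield our results, since here both languages are determined by one template and the problem for two-action facts is polynomial. Our encodings of Turing machines are standard, and obtaining undecidability by searching for a mismatch between two tapes is a classical technique for multitape automata [10].

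## 8 Conclusion

The complete polynomial-time soundness check for natural reductions depends on each commutativity fact relating two single actions. If an action may also commute with two consecutive actions, soundness is undecidable for one atomic block or one sync-point, without any synchronization. Counterexamples for atomic blocks may then require a number of threads that has no computable bound. A verifier that uses such facts must either restrict them, for instance as in Section 6, or give up completeness.

Three cases remain open. We do not know whether soundness is decidable when $I$ is symmetric, since both constructions use one-directional swaps to disentangle threads. We also do not know whether it is decidable for disjoint grains that cannot be fused using $I$ alone. Finally, for loop-free templates we have shown only PSPACE-hardness.

## A Proofs for Section 4.1

Throughout the appendix, the *tail* of a thread is its trace without the first action.

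**Proof of Lemma 4.1.** Since $s\Rightarrow t$, the two traces have the same length, say $s_0\dots s_L$ and $t_0\dots t_L$, and $(s_k,t_{k+1})\notin I$ for all $k<L$. So no swap moves $s_k$ behind $t_{k+1}$.

A three-action step changes the relative order of actions of $s$ and $t$ only if it involves both threads. By their colours, it then has one of two forms.

- *It uses (E1) to exchange $s_i$ with $t_jt_{j+1}$, where $i\equiv j\pmod2$ and $i>0$.* By parity, a pair $(s_k,t_{k+1})$ is affected only if $i=j$. In that case $s_{i-1}$ lies to the left of the rewritten factor, which contains $t_i$. So $s_{i-1}$ precedes $t_i$ after the step.
- *It uses (E2) to exchange $t_j$ with $s_{i-1}s_i$, where $i\equiv j\pmod2$ and $j<L$.* Again a pair $(s_k,t_{k+1})$ is affected only if $i=j$. In that case $t_{i+1}$ lies to the right of the rewritten factor, which contains $s_i$. So $s_i$ precedes $t_{i+1}$ after the step. ∎

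For Lemma 4.2 we need two auxiliary statements.

**Lemma A.1.** *Fix a prefix of the tail of each of finitely many threads. If $w$ and $w'$ are shuffles of these prefixes, then $w\sqsubseteq w'$.*

*Proof.* We use induction on $|w|$. Any two shuffles are connected by exchanges of adjacent actions of different threads. It therefore suffices to show $v\,a\,b\sqsubseteq v\,b\,a$ whenever $vab$ is a prefix of a shuffle and $a,b$ belong to different threads.

This is immediate if $(a,b)\in I$. Otherwise $a\prec b$, their parities differ, and $\mathsf{in}(b)=\mathsf{out}(a)$. As $a$ is not first, this label is not $\vdash$. So $b$ is not the second action of its thread, and its predecessor $b^-$ belongs to the tail. Thus $b^-$ is the last action of its thread in $v$.

Let $v'$ be $v$ without this occurrence. By induction, $v$ and $v'b^-$ cover each other. Hence

$$v\,a\,b\ \sqsubseteq\ v'\,b^-a\,b\ \sqsubseteq\ v'\,a\,b^-b\ \sqsubseteq\ v'\,b^-b\,a\ \sqsubseteq\ v\,b\,a .$$

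The second relation is a swap, permitted because $b^-\prec a$ is false. The third uses (E1), since $a\prec b^-$, they have the same parity, and $a$ is not first. ∎

**Lemma A.2.** *Let $s$ and $t$ be distinct threads with traces $s_0\dots s_L$ and $t_0\dots t_{L'}$. If $s\not\Rightarrow t$, then*

$$s_0\dots s_L\ t_1\dots t_{L'}\ \sqsubseteq\ t_1\dots t_{L'}\ s_0\dots s_L .$$

*Proof.* If the colour of $t$ is not the colour of $s$ plus one, all pairs $(s_i,t_j)$ belong to $I$ and we are done.

Otherwise the output of $s$ differs from the input of $t$. Because of the end markers, there is $k$ with $1\le k<\min(L,L')$ and $\mathsf{out}(s_k)\ne\mathsf{in}(t_{k+1})$. By Lemma A.1, we can rearrange the left-hand side into

$$s_0\,(s_1t_1)(s_2t_2)\cdots(s_kt_k)\ t_{k+1}\dots t_{L'}\ s_{k+1}\dots s_L .$$

For $i=1,\dots,k$ in turn, rewrite $s_{i-1}s_it_i$ to $t_is_{i-1}s_i$. This is permitted by (E2), since $i<L'$. Then swap $s_k$ and $t_{k+1}$, using the choice of $k$. The result is

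$$(t_1s_0)(t_2s_1)\cdots(t_{k+1}s_k)\ t_{k+2}\dots t_{L'}\ s_{k+1}\dots s_L .$$

Now treat $i=k,\dots,1$ in turn. When its turn comes, $s_i$ stands directly before the contiguous, possibly empty, word $t_{i+2}\dots t_{L'}$. By (E1), it can cross the grains $t_{i+2}t_{i+3}$, $t_{i+4}t_{i+5}$, and so on. If a single action remains, it has the parity of $s_i$ and can be crossed by a swap.

Finally, $s_0$ crosses $t_2\dots t_{L'}$ by swaps, since none of these actions has the $\mathsf{in}$-label $\vdash$. ∎

**Proof of Lemma 4.2.** We use induction on the number of threads; the empty interleaving is serial. By acyclicity, some thread $s$ has no $\Rightarrow$-successor.

First actions have no $\mathsf{in}$-label, so $(a,b)\in I$ whenever $b$ is first. Move all first actions to the front, with $s_0$ last among them. By Lemma A.1, we can arrange the rest as the tail of $s$ followed by the other tails, one after the other. By Lemma A.2, the whole trace of $s$ can cross each of these tails.

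We obtain an interleaving of the other threads followed by the trace of $s$. The induction hypothesis applies to the former. ∎

**Proof of Theorem 4.4.** A word of length $r$ with two tracks encodes a pair $(c,z)$, where $c$ is a configuration of width $r$ and $0\le z<2^r$ is written in binary. Let $\leadsto$ consist of:

- the *steps* $(c,z)\leadsto(c',z+1)$, where $c\to_Mc'$ and $z+1<2^r$;
- the *restarts* $(c,z)\leadsto(c_0,0)$, where $c$ is halting and $c_0$ is the initial configuration of the same width.

An automaton $\mathcal A$ for this relation can be built in polynomial time.

Steps increase $z$, so every closed walk of positive length contains a restart. From there, the walk follows the computation of $M$ until it reaches a halting configuration. Hence $M$ halts, and the walk is at least as long as its computation.

Conversely, if $M$ halts, then for sufficiently large $r$ its computation followed by a restart is a closed walk. Traversing it three times gives a length divisible by $3$.

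By Proposition 4.3, the block is unsound exactly if $M$ halts. In that case, the number of threads in any counterexample is at least the running time of $M$. A computable bound on the least number of threads would therefore decide the halting problem. This proves (1).

For (2), take any language in PSPACE and a polynomial-space machine that halts exactly on the inputs outside it. A halting computation repeats no configuration, so its length is at most exponential. Choose a polynomial $r$ that exceeds the space bound and for which $2^r$ exceeds this length bound.

Restricting $\mathcal A$ to words of length $r$ gives an acyclic automaton of polynomial size, and hence a loop-free template. Its block is sound exactly for the inputs in the language. ∎

## B Proofs for Section 4.2

For one pattern thread and one text thread, let $\mathsf{pos}(a)$ be the number of actions among $b_1,\dots,b_m$ that precede the pattern action $a$. Thus $a$ stands at $\ell_{\mathsf{pos}(a)}$.

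**Proof of Lemma 4.7.** Take threads for a matching pattern and text, and the interleaving

$$\tau=\langle e:1\rangle\,\langle f\,b_1\dots b_m:2\rangle\,\langle a_0\dots a_n:1\rangle .$$

Since they match and $D\equiv2\pmod4$, each $a_i$ with $i\ge1$ is barred from both $\ell_i$ and $\ell_{D+i}$. We claim that every word covering $\tau$ satisfies

$$\mathsf{pos}(e)=0,\qquad \mathsf{pos}(a_0)\text{ is odd},\qquad \mathsf{pos}(a_i)-i\notin\{0,D\}\ \text{ for }1\le i\le n. \tag{B.1}$$

This holds for $\tau$, because $m$ is odd and $m>D+n$. We check that each kind of step preserves it.

*Swaps.* A swap with $f$ changes no position. The action $e$ cannot cross $b_1$. Any other swap moves some $a_i$ to a location from which it is not barred, whereas $a_i$ is barred from all locations that (B.1) excludes for it.

*Jumps.* A jump of $a_0$ preserves the parity of its position. A jump of $a_i$ with $i\ge1$ crosses a location with the parity of $i$. Afterwards $\mathsf{pos}(a_i)-i$ is odd, whereas $0$ and $D$ are even.

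*Shifts.* A shift $(b_g;a_{i-1}a_i)$ has $g\equiv i\pmod 2$. It moves both pattern actions from position $g$ to position $g-1$, or conversely.

- Let $i\ge2$. At position $g$, the differences between position and index are $g-i+1$ and $g-i$. At position $g-1$, they are $g-i$ and $g-i-1$. As $g-i\pm1$ is odd, the condition that (B.1) imposes on these two actions is $g-i\notin\{0,D\}$ in both cases.
- Let $i=1$. Then $\ell_{g-1}$ is marked, so $g-1\in\{0,D\}$. At position $g$, the action $a_1$ violates (B.1). At position $g-1$, the action $a_0$ does. So this shift is not applicable in either direction.

This proves the claim. In every word covering $\tau$, the action $b_1$ therefore lies between $e$ and $a_0$. Such a word is not in $R_{\mathsf{at}}$. It is not in $R_\bullet$ either, since $b_1$ has phase $1$ and $a_0$ has phase $0$. ∎

For Lemma 4.8 we again need two auxiliary statements.

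**Lemma B.1.** *Let $a\ne e$ be a pattern action and let $v=b_{g+1}\dots b_{g'}$ be a factor of the tail of a text thread. If $a$ is not barred from $\ell_{g'}$, then $av\sqsubseteq va$. If $a$ is not barred from $\ell_g$, then $va\sqsubseteq av$.*

*Proof.* We prove the first statement by induction on $|v|$; the second is symmetric. The empty case is trivial.

If $a$ is not barred from $\ell_{g+1}$, swap it with $b_{g+1}$. Otherwise $g+1<g'$, and $a$ can jump over $b_{g+1}b_{g+2}$. In both cases, the induction hypothesis applies to the rest of $v$. ∎

**Lemma B.2.** *If the pattern of one thread does not match the text of another, then their tails satisfy*

$$b_1\dots b_m\ a_0\dots a_n\ \sqsubseteq\ a_0\dots a_n\ b_1\dots b_m .$$

*Proof.* Either $\mathsf{in}(u)$ is not a prefix of $x$, in which case let $d=0$, or $\mathsf{out}(u)$ is not a prefix of $x_{D+1}\dots x_{m-1}$, in which case let $d=D$. Let $i\in\{1,\dots,n\}$ be the least index such that $d+i=m$, or $x_{d+i}$ differs from the $i$-th symbol of the chosen track. Then $d+i\le m$, and $a_i$ is not barred from $\ell_{d+i}$.

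Initially, all pattern actions have position $m$. We proceed in three stages.

*Placing the actions.* For $k=0,\dots,i-1$ in turn, move $a_k$ left to position $d+k+1$. The text actions that it crosses are contiguous, since all earlier pattern actions have smaller positions. Since $d$ is even, the destination has the opposite parity to $a_k$. Hence Lemma B.1 applies. Then move $a_i$ to position $d+i$, directly behind $a_{i-1}$, again by Lemma B.1.

*Shifting.* Treat $k=i,\dots,1$ in turn. When $k$ is treated, $a_{k-1}$ and $a_k$ have position $d+k$, and each $a_j$ with $j<k-1$ still has position $d+j+1$. So $b_{d+k}\,a_{k-1}a_k$ is a factor.

The fact $(b_{d+k};a_{k-1}a_k)$ is a shift, because $d+k\equiv k\pmod2$ and, for $k=1$, the location $\ell_d$ is marked. Applying it moves both actions to position $d+k-1$, as required for the next value of $k$.

*Finishing.* Now $a_0$ has the even position $d$, and it reaches position $0$ by jumps. Then $a_1,\dots,a_n$, in this order, move to position $0$ by Lemma B.1, since none of them is barred from $\ell_0$. ∎

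**Proof of Lemma 4.8.** Take any interleaving. Every pair with second component $e$ or $f$ belongs to $I$. Move all occurrences of $f$ to the front, followed by all occurrences of $e$. The remaining word is a shuffle of the tails.

Next, move the pattern actions of this shuffle behind all text actions, treating them from right to left. When $a$ is treated, it is followed by a word $v$ of text actions and then by the pattern actions already treated. The word $v$ is a shuffle of suffixes of text tails. Text actions of different threads commute, so we can sort $v$ by thread. Each non-empty suffix ends at $\ell_{\mathsf{exit}}$, from which $a$ is not barred. By Lemma B.1, $a$ can cross all of them.

Pattern actions of different threads also commute. We can therefore sort both groups by thread, obtaining the text tails one after the other, followed by the pattern tails one after the other. Repeated use of Lemma B.2 on adjacent tails brings all pattern tails before all text tails.

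Finally, move each $e$ right to the beginning of its own tail. It crosses only actions of other pattern threads. The result consists of the occurrences of $f$, then the complete pattern traces one after the other, and then the text tails. It belongs to both $R_\bullet$ and $R_{\mathsf{at}}$. ∎

## C Proof for Section 6

**Proof of Proposition 6.1.** We first show that, for $\sigma,\sigma'\in\mathcal L(P')$,

$$\sigma\sqsubseteq_J\sigma'\quad\Longleftrightarrow\quad\mu(\sigma)\sqsubseteq\mu(\sigma'). \tag{C.1}$$

The implication from left to right follows from the definition of $J$.

For the converse, fix a sequence of steps from $\mu(\sigma)$ to $\mu(\sigma')$. Steps preserve the projection to each thread, and $\mu$ is injective, so $\sigma$ and $\sigma'$ have the same projections. Let $p$ and $q$ be occurrences such that $p$ precedes $q$ in $\sigma$ and follows it in $\sigma'$. They belong to different threads.

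From every word in the sequence, delete all actions except those of $\mu(p)$ and $\mu(q)$. A swap either remains a swap or no longer changes the word. In a three-action step, the grain is the expansion of one occurrence of a block, so it is kept or deleted as a whole. Hence this step, too, either remains valid or no longer changes the word. It follows that $(p,q)\in J$.

We can sort $\sigma$ into $\sigma'$ by adjacent exchanges that involve only pairs ordered differently in the two words. All these exchanges are permitted by $J$, which proves (C.1).

Suppose that $R$ is sound wrt. $J$, and let $\tau\in\mathcal L(P)$. Since $\mathcal F$ is sound wrt. $I$, there is $\sigma\in\mathcal L(P')$ with $\tau\sqsubseteq\mu(\sigma)$. Choose $\sigma'\in R$ with $\sigma\sqsubseteq_J\sigma'$. Then $\tau\sqsubseteq\mu(\sigma')$ by (C.1).

Conversely, suppose that $\mu(R)$ is sound wrt. $(I,E)$, and let $\sigma\in\mathcal L(P')$. Then $\mu(\sigma)\sqsubseteq\mu(\sigma')$ for some $\sigma'\in R$, and (C.1) gives $\sigma\sqsubseteq_J\sigma'$. ∎
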